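\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The timing accuracy needed for boundary sampled-data stabilization of strongly unstable parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
We study how accurately boundary actuators must be timed in order to stabilize locally an equilibrium of a semilinear parabolic equation whose state is sampled with period $T$. The domain is smooth, bounded, connected and of any dimension, and the control acts on any nonempty open part of the boundary. The linearized operator is $\Delta+q(x)+a$, with $q$ smooth and fixed and $a$ large. Commands are applied with an unknown latency, which may depend on time and on the boundary point. For every $T>0$, the largest tolerable latency lies between two quantities of the form
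\[
C\,a^{-3/2}\exp\big(-c\,(a^{3/4}T^{1/2}+aT)\big),
\]
where the positive constants differ in the two bounds and do not depend on $a$ or $T$. The lower bound is achieved by an explicit finite dimensional feedback, with a zero-order hold for periods up to order $a^{-3/2}$ and an exponential hold for longer ones. Above the upper bound no sampled-data controller, even a nonlinear one with unlimited memory, gives Lyapunov stability uniformly in the latency.
\end{abstract}

\noindent{\bf Keywords:} Parabolic equations; sampled-data control; boundary feedback stabilization; uncertain latency; Markov--Newman inequality

\section{Introduction}

This paper concerns the limits of sampled-data stabilization of an equilibrium $y_e\in C^2(\bar\Omega)$ of the equation
\begin{equation}\label{e101}
\left\{\begin{array}{ll}
\partial_t y=\Delta y+f(x,y) & \text{in } (0,\infty)\times\Omega,\\
y=y_e+u \ \text{ on } (0,\infty)\times\Gamma_1, & y=0 \ \text{ on } (0,\infty)\times\Gamma_2,\\
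y(0)=y_0 & \text{in } \Omega.
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^d$, $d\geq1$, is a bounded connected open set with $C^\infty$ boundary, $\Gamma_1$ is a nonempty open subset of $\partial\Omega$, and $\Gamma_2=\partial\Omega\setminus\Gamma_1$. A controller reads the state at the times $iT$ and issues a command $w(t,x)$. The input that reaches the boundary is
\begin{equation}\label{e102}
u(t,x)=w(t-\delta(t,x),x),\qquad 0\leq\delta(t,x)\leq h,
\end{equation}
where the latency $\delta$ is unknown to the controller. This describes actuators whose updates arrive late, at irregular times and not simultaneously. We ask how large $h$ can be.

Boundary stabilization of parabolic equations goes back to Triggiani \cite{Tr}. Barbu \cite{Ba} gave an explicit feedback when the normal derivatives of the unstable eigenfunctions are linearly independent, and Munteanu \cite{Mu} removed this hypothesis. Building on these designs, Liu \cite{Liu} proved that for $h=0$ local stabilization is possible with every period $T$. With perfect timing, therefore, slow sampling is no obstruction.

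For imperfect timing, the results for parabolic equations that we know of are sufficient conditions. Karafyllis and Krstic \cite{KK} showed that two boundary feedbacks for 1-D linear equations tolerate all sufficiently fine sampling schedules, with bounds that they describe as conservative. Matrix inequalities give numerical bounds in \cite{FB,SF}. Small delay variations in time and space are allowed in \cite{LPS} for interior actuators, and generalized holds are studied in \cite{LRT}. In finite dimensions, upper and lower bounds for the delay margin achievable by linear time-invariant controllers are given in \cite{MM,QZC}. These works do not give the order of the best tolerance for \eqref{e101}, which for $d\geq2$ has infinitely many input channels.

We measure the strength of the instability by writing $f_y(x,y_e(x))=a+q(x)$, with $q$ smooth and fixed and $a$ large. Fisher's equation, $f=ay(1-y)$, and the Allen--Cahn equation, $f=a(y-y^3)$, are of this type at $y_e=0$. Let $h_*(T)$ be the supremum of the values of $h$ that some controller tolerates (Definition \ref{d202}). Our main result, Theorem \ref{t403}, states that for all large $a$ and all $T>0$,
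\begin{equation}\label{e103}
c\,a^{-3/2}e^{-C\Theta}\leq h_*(T)\leq C\,a^{-3/2}e^{-c\Theta},\qquad \Theta:=a^{3/4}T^{1/2}+aT,
\end{equation}
where $c,C>0$ depend only on $\Omega$, $\Gamma_1$ and $q$.

Three features of \eqref{e103} deserve comment. First, for $T\leq a^{-3/2}$ the tolerance has the exact order $a^{-3/2}$, in every dimension and with no geometric condition on $\Gamma_1$. This is smaller than the time constant $a^{-1}$ of the fastest unstable mode. For $d\geq2$ it is larger than the reciprocal of the sum of the unstable growth rates, which has order $a^{-1-d/2}$. Second, the upper bound holds for all controllers. In particular, the long periods allowed in \cite{Liu} require exponentially accurate timing, and no other design avoids this. Third, the lower bound is attained by an explicit feedback. When $T+h\leq ca^{-3/2}$ it uses a zero-order hold and also works for every aperiodic schedule with gaps at most $T$. For longer periods it uses an exponential hold. We point out that the upper bound uses the dependence of $\delta$ on $x$; see Remark \ref{r402}.

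The proof rests on two estimates. Theorem \ref{t201} is an analogue, for boundary fluxes of eigenfunctions, of Newman's inequality for scalar exponential sums \cite{Ne}. Theorem \ref{t401} shows that, in every smooth domain, a short positive boundary pulse can only be cancelled by a very prompt or a very large response. We combine them with several known ideas: Gramian feedbacks \cite{Ko,Ur}, the small-gain treatment of varying delays \cite{KL,QZC}, Jensen's formula as a source of design limitations \cite{FL}, the use of waves in the study of heat control \cite{Mi}, and the construction of destabilizing perturbations from large signals, as in converse small-gain theorems \cite{Sh}.

Section 2 contains the construction of the feedback and the stabilization of the linearized equation. Section 3 treats the nonlinear equation. In Section 4 we prove the upper bound and obtain \eqref{e103}.

\section{Stabilization of the linearized equation}

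\subsection{Notation and well-posedness}

The following assumption is in force throughout.

\medskip
\noindent{\bf (H)} $f,f_y\in C(\bar\Omega\times\R)$; $\Delta y_e+f(x,y_e)=0$ in $\Omega$ and $y_e=0$ on $\Gamma_2$; and $f_y(x,y_e(x))=a+q(x)$ with $q\in C^\infty(\bar\Omega)$ and $a\geq a_0$.
\medskip

The positive constants $a_0,c,C$ depend only on $\Omega,\Gamma_1,q$, and $a_0$ will be enlarged finitely many times. Constants denoted by $K$ may also depend on $a,T,h$. They never depend on the data, the latency or the time horizon. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $|\cdot|_0$, $|\cdot|_1$ for the norms of $L^2(\Gamma_1)$, $L^1(\Gamma_1)$. The integrals of a product over $\Omega$ and $\Gamma_1$ are denoted by $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_0$.

Let $A_0=-\Delta-q$ with domain $H^2(\Omega)\cap H_0^1(\Omega)$. Let $\mu_1<\mu_2\leq\cdots$ be its eigenvalues and $\{\phi_j\}$ a real orthonormal basis of eigenfunctions, with $\phi_1>0$. Put
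\[
A=A_0-a,\qquad \lambda_j=\mu_j-a,\qquad \psi_j=-\partial_n\phi_j .
\]
By Hopf's lemma, $\psi_1>0$ on $\partial\Omega$. We take $a_0\geq\max\{2,2|\mu_1|,\|q\|_\infty\}$, so that $a/2\leq-\lambda_1\leq3a/2$. Let $P_m$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_m$, with $P_0=0$.

We use two known estimates. The first follows from parabolic smoothing \cite{Lu} and the spectral decomposition. For $m\geq0$ and $t>0$,
\begin{equation}\label{e201}
\|e^{-tA}(I-P_m)\varphi\|_\infty+\min\{1,\sqrt t\}\,\|\nabla e^{-tA}(I-P_m)\varphi\|_\infty\leq C_me^{-\lambda_{m+1}t}\|\varphi\|_\infty,
\end{equation}
where $C_m$ depends only on $\Omega,q,m$. The second is the boundary observability inequality
\begin{equation}\label{e202}
\|e^{-\tau A_0}\varphi\|_2^2\leq e^{C/\tau}\int_0^\tau|\partial_ne^{-tA_0}\varphi|_0^2\,dt,\qquad 0<\tau\leq1,\quad\varphi\in H^1_0(\Omega).
\end{equation}
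See \cite{FI}. It also follows from the interior estimate with cost $e^{C/\tau}$ in \cite{FZ}, by enlarging $\Omega$ across $\Gamma_1$ and using duality.

\begin{definition}\label{d201}
Let $y_0,u,g$ be bounded and measurable. The solution of
\begin{equation}\label{e203}
\partial_ty=\Delta y+(a+q)y+g,\qquad y|_{\Gamma_1}=u,\quad y|_{\Gamma_2}=0,\qquad y(0)=y_0
\end{equation}
is the function $y$ such that, for all $t$ and all $\varphi\in L^\infty(\Omega)$,
\begin{equation}\label{e204}
\langle y(t),\varphi\rangle=\langle y_0,e^{-tA}\varphi\rangle+\int_0^t\Big(\langle g(s),e^{-(t-s)A}\varphi\rangle-\langle u(s),\partial_ne^{-(t-s)A}\varphi\rangle_0\Big)ds .
\end{equation}
\end{definition}

This is the usual solution by transposition. It is continuous in $L^2(\Omega)$, is bounded on bounded time intervals, and obeys the maximum principle. The datum $u$ is its weak trace, so $|y|\leq r$ implies $|u|\leq r$ almost everywhere. Taking $\varphi=\phi_j$ gives
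\begin{equation}\label{e205}
\frac{d}{dt}\langle y,\phi_j\rangle=-\lambda_j\langle y,\phi_j\rangle+\langle u,\psi_j\rangle_0+\langle g,\phi_j\rangle .
\end{equation}
After subtraction of $y_e$, equation \eqref{e101} becomes \eqref{e203} with $g=\mathcal N(x,y)$, where
\[
\mathcal N(x,y)=f(x,y_e+y)-f(x,y_e)-(a+q)y .
\]
By (H), $\mathcal N(x,\cdot)$ is Lipschitz on $[-r,r]$ with a constant $L(r)$ that is independent of $x$ and tends to $0$ with $r$. For bounded data, \eqref{e101} therefore has a unique local bounded solution, which continues as long as it stays bounded.

\begin{definition}\label{d202}
A \emph{controller of period $T$} is any rule that assigns, for each $i\geq0$, a bounded Borel function $w$ on $[iT,(i+1)T)\times\Gamma_1$ to the samples $y(0),y(T),\dots,y(iT)$. We set $w=0$ for $t<0$. A \emph{latency of size $h$} is a Borel function $\delta$ with values in $[0,h]$. The controller \emph{tolerates} $h$ if for each $\varepsilon>0$ there is $r>0$ such that, whenever $\|y_0-y_e\|_\infty\leq r$ and $\delta$ is a latency of size $h$, the solution of \eqref{e101}, \eqref{e102} satisfies $\|y(t)-y_e\|_\infty\leq\varepsilon$ for all $t\geq0$. We denote by $h_*(T)$ the supremum of the values $h$ tolerated by some controller of period $T$.
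\end{definition}

\subsection{A Markov--Newman inequality for boundary fluxes}

Let $N$ be the number of eigenvalues $\lambda_j<2a$. For $j\leq N$ put $\alpha_j=2a-\lambda_j=3a-\mu_j\in(0,4a]$, and define
\[
\Lambda=\mathrm{diag}(\alpha_j),\qquad Q_Ny=(\langle y,\phi_j\rangle)_{j\leq N},\qquad Bv=(\langle v,\psi_j\rangle_0)_{j\leq N}.
\]
The feedback is built from the matrix
\begin{equation}\label{e206}
G=\left(\frac{\langle\psi_i,\psi_j\rangle_0}{\alpha_i+\alpha_j}\right)_{i,j\leq N},\qquad\text{which satisfies}\quad\Lambda G+G\Lambda=BB^*.
\end{equation}
For $\xi\in\R^N$ set
\[
\Psi_\xi(t)=\sum_{j\leq N}\xi_je^{-\alpha_jt}\psi_j,\qquad |\xi|_G^2=\xi^*G\xi=\int_0^\infty|\Psi_\xi(t)|_0^2\,dt .
\]

\begin{theorem}\label{t201}
Under (H), the matrix $G$ is positive definite. Let $\gamma$ and $S(T)$ be the operator norms of $\Lambda$ and $e^{T\Lambda}$ with respect to $|\cdot|_G$. Then $S$ is nondecreasing, and
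\begin{equation}\label{e207}
2a\leq\gamma\leq Ca^{3/2},\qquad 1\leq S(T)\leq Ce^{C\Theta}\quad\text{for all }T>0.
\end{equation}
\end{theorem}

\begin{proof}
Write $\Psi=\Psi_\xi$, $\tau=a^{-1/2}$, and $\|\cdot\|_I$ for the norm of $L^2(I;L^2(\Gamma_1))$. For $\varphi=\sum\xi_je^{\mu_j\tau}\phi_j$ we have $-\partial_ne^{-(\tau-t)A_0}\varphi=e^{3at}\Psi(t)$. Hence \eqref{e202} gives
\begin{equation}\label{e208}
|\xi|\leq e^{C\sqrt a}\,\|\Psi\|_{(0,\tau)},
\end{equation}
and $G$ is positive definite. The numbers $\gamma$ and $S(T)$ are the best constants in
\[
\|\Psi'\|_{(0,\infty)}\leq\gamma\|\Psi\|_{(0,\infty)},\qquad\|\Psi\|_{(-T,\infty)}\leq S(T)\|\Psi\|_{(0,\infty)}.
\]
Thus $S$ is nondecreasing and $S\geq1$. Also $\gamma\geq\alpha_1\geq2a$.

By elliptic regularity and the trace theorem, $|B^*\xi|_0\leq Ca|\xi|$. Together with \eqref{e208}, this shows that the entire function $\Psi$ satisfies $|\Psi(t)|_0\leq e^{C\sqrt a}\|\Psi\|_{(0,\tau)}$ for complex $|t|\leq4\tau$. Let $\Pi$ be its Taylor polynomial of degree $m$ at $0$. By Cauchy's estimates, on $[-\tau,\tau]$,
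\begin{equation}\label{e209}
|\Psi-\Pi|_0+\tau|\Psi'-\Pi'|_0\leq2^{-m}e^{C\sqrt a}\|\Psi\|_{(0,\tau)}\leq\|\Psi\|_{(0,\tau)}
\end{equation}
for a suitable integer $1\leq m\leq C\sqrt a$. In particular $\|\Pi\|_{(0,\tau)}\leq2\|\Psi\|_{(0,\tau)}$.

Markov's inequality in $L^2$ \cite{HST} states that $\|\Pi'\|_{(0,\tau)}\leq Cm^2\tau^{-1}\|\Pi\|_{(0,\tau)}$ for scalar polynomials of degree at most $m$. It extends to Hilbert-valued polynomials by summing over an orthonormal basis. With \eqref{e209} we get $\|\Psi'\|_{(0,\tau)}\leq Ca^{3/2}\|\Psi\|_{(0,\tau)}$. The family $\{\Psi_\xi\}$ is invariant under translations, so the same holds on every interval $(k\tau,(k+1)\tau)$. Summing the squares proves $\gamma\leq Ca^{3/2}$.

The Legendre polynomials satisfy $|\mathcal L_k(1+2z)|\leq e^{k\,\mathrm{arccosh}(1+2z)}\leq e^{2k\sqrt z}$ for $z\geq0$. Expanding $\Pi$ in Legendre polynomials on $(0,\tau)$ and using the Cauchy--Schwarz inequality, we find
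\[
|\Pi(-t)|_0^2\leq\frac{(m+1)^2}{\tau}\,e^{4m\sqrt{t/\tau}}\,\|\Pi\|_{(0,\tau)}^2,\qquad t\geq0.
\]
Since $(m+1)\sqrt{T/\tau}\leq C\Theta$, this and \eqref{e209} give $S(T)\leq Ce^{C\Theta}$ for $T\leq\tau$. In particular $S(\tau)\leq e^{C\sqrt a}$. For $T>\tau$ it follows that $S(T)\leq S(\tau)^{\lceil T/\tau\rceil}\leq e^{CaT}$.
\end{proof}

\subsection{The feedback and its tolerance}

We use two versions of the feedback. The first has a zero-order hold. For a schedule $0=t_0<t_1<\cdots$ with $t_i\to\infty$, it is
\begin{equation}\label{e210}
w(t)=-B^*G^{-1}Q_Ny(t_i),\qquad t_i\leq t<t_{i+1}.
\end{equation}
The second has an exponential hold:
\begin{equation}\label{e211}
w(t)=-B^*e^{-(\Lambda+2a)(t-iT)}G^{-1}Q_Ny(iT),\qquad iT\leq t<(i+1)T.
\end{equation}
Both take values in the span of $\psi_1,\dots,\psi_N$. With $S=S(T)$, put
\begin{equation}\label{e212}
M=1+2\gamma TS,\qquad h_0=\frac1{32\,\gamma MS}.
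\end{equation}

\begin{theorem}\label{t202}
Assume (H) and one of the following:

\noindent(a) $w$ is given by \eqref{e210}, $t_{i+1}-t_i\leq T$ for all $i$, and $T+h\leq1/(8\gamma)$;

\noindent(b) $w$ is given by \eqref{e211}, and $h\leq\min\{T,h_0\}$.

\noindent Then, for every latency of size $h$, the solution of \eqref{e203}, \eqref{e102} satisfies
\begin{equation}\label{e213}
\|y(t)\|_\infty\leq Ke^{-at}\Big(\|y_0\|_\infty+\sup_{s\leq t}e^{as}\|g(s)\|_\infty\Big),\qquad t\geq0.
\end{equation}
In case (a), $K$ does not depend on the schedule.
\end{theorem}

\begin{proof}
Fix a horizon $t_*>0$. For a function $v$ with values in $L^2(\Gamma_1)$ or in $\R$, let $\wn v$ be the $L^2(0,t_*)$ norm of $e^{2at}v(t)$. Put $D=\|y_0\|_\infty+\wn{\,\|g\|_\infty}$. By \eqref{e205}, $Y=Q_Ny$ satisfies
\[
Y'=(\Lambda-2a)Y+Bu+Q_Ng .
\]
Let $|Y|_*=|G^{-1}Y|_G$, which is the norm dual to $|\cdot|_G$. Since $\Lambda$ is symmetric, $\Lambda$ and $e^{t\Lambda}$ have the same operator norms for $|\cdot|_*$ as for $|\cdot|_G$. By \eqref{e206} and duality,
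\begin{equation}\label{e214}
|B^*\xi|_0\leq\sqrt{2\gamma}\,|\xi|_G,\qquad|Bv|_*\leq\sqrt{2\gamma}\,|v|_0 .
\end{equation}

{\bf Step 1. The continuous-time command varies slowly.} Put $w_1=-B^*G^{-1}Y$ and $p=e^{2at}G^{-1}Y$. By \eqref{e206},
\begin{equation}\label{e215}
p'=-\Lambda p+e^{2at}G^{-1}\big(B(u-w_1)+Q_Ng\big),\qquad e^{2at}w_1'=-B^*(p'-2ap).
\end{equation}
For real $\omega$ let $H=B^*(\mathrm i\omega+\Lambda)^{-1}G^{-1}B$. Inserting $BB^*=(\Lambda-\mathrm i\omega)G+G(\Lambda+\mathrm i\omega)$ into $H^*H$ gives $H^*H=H+H^*$, and hence $\|H\|\leq2$. If $|\omega|\geq2\gamma$, then $(\mathrm i\omega+\Lambda)^{-1}$ has norm at most $2/|\omega|$ for $|\cdot|_G$, and \eqref{e214} gives $\|H\|\leq4\gamma/|\omega|$. Therefore, for all $\omega$,
\[
\|(\mathrm i\omega-2a)H\|\leq4\gamma+4a\leq6\gamma .
\]
Extend the inputs in \eqref{e215} by zero beyond $t_*$ and apply Plancherel's theorem. Since $\Lambda>0$, the contributions of $p(0)$ and $g$ are at most $KD$. Thus
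\begin{equation}\label{e216}
\wn{w_1'}\leq6\gamma\,\wn{u-w_1}+KD .
\end{equation}
In the next two steps we prove that
\begin{equation}\label{e217}
\wn{u-w_1}\leq KD .
\end{equation}

{\bf Step 2. The zero-order hold.} In case (a), either $u(t,x)=w_1(t_i,x)$ for some $t_i\in[t-T-h,t]$, or $t<h$ and $u(t,x)=0$. Hence
\[
|u-w_1|(t,x)\leq\int_{\max\{0,t-T-h\}}^t|w_1'(s,x)|\,ds+\mathbf 1_{[0,h)}(t)\,|w_1(0,x)|.
\]
Young's inequality gives $\wn{u-w_1}\leq(T+h)e^{2a(T+h)}\wn{w_1'}+KD$. Since
\[
6\gamma(T+h)e^{2a(T+h)}\leq\tfrac34e^{1/8}<1,
\]
estimate \eqref{e217} follows from \eqref{e216}.

{\bf Step 3. The exponential hold.} In case (b), define on each interval $[iT,(i+1)T)$
\[
Z(t)=Y(t)-Ge^{-(\Lambda+2a)(t-iT)}G^{-1}Y(iT),\qquad w_2=B^*G^{-1}Z .
\]
Then $w=w_1+w_2$, and \eqref{e206} shows that
\[
Z'=(\Lambda-2a)Z+B(u-w)+Q_Ng,\qquad Z(iT)=0 .
\]
Let $b=|u-w|_0+(2\gamma)^{-1/2}|Q_Ng|_*$, so that $\wn b\leq\wn{u-w}+KD$. Let $b_i$ be the $L^2$ norm of $e^{2at}b$ on $[iT,(i+1)T)\cap[0,t_*]$. On that interval, variation of constants and \eqref{e214} give
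\[
e^{2at}|Z(t)|_*\leq S\sqrt{2\gamma T}\,b_i .
\]
Denote by $J_i=-w_2(iT-)$ the jump of $w$ at $iT$, for $i\geq1$, and let primes denote derivatives between the jumps. Since $\Lambda-2a$ has norm at most $2\gamma$, we obtain
\[
\wn{w_2}\leq2\gamma TS\wn b,\qquad\wn{w_2'}\leq2\gamma M\wn b,\qquad\sum_{0<iT\leq t_*}e^{4aiT}|J_i|_0^2\leq4\gamma^2S^2T\wn b^2 .
\]
In particular $\wn{u-w_1}\leq M\wn b$, and \eqref{e216} gives $\wn{w'}\leq8\gamma M\wn b+KD$. On the other hand, with $J_0=w(0)$,
\[
|u-w|(t,x)\leq\int_{\max\{0,t-h\}}^t|w'(s,x)|\,ds+\sum_{i\geq0}\mathbf 1_{[iT,iT+h)}(t)\,|J_i(x)| .
\]
The intervals in the sum are disjoint because $h\leq T$. Hence
\[
\wn{u-w}\leq e^{2ah}\big(8\gamma Mh+2\gamma S\sqrt{Th}\,\big)\wn b+KD .
\]
For $h\leq h_0$ each term in the parentheses is at most $1/4$, and $e^{2ah}\leq e^{1/32}$. Thus $\wn b\leq KD$, which proves \eqref{e217}.

{\bf Step 4. The full state.} Let $D_*(t)$ denote the expression in parentheses in \eqref{e213}. By \eqref{e215} and \eqref{e217}, $|p(t_*)|\leq KD\leq Ke^{at_*}D_*(t_*)$. As $t_*$ is arbitrary, this and the definition of $w$ give
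\[
|Y(t)|+\|u(t)\|_{L^\infty(\Gamma_1)}\leq Ke^{-at}D_*(t).
\]
Put $k=3a+\|q\|_\infty$. Let $\zeta$ solve \eqref{e203} with the same $y_0,u,g$, but with the potential $a+q-k\leq-2a$. The maximum principle gives $\|\zeta(t)\|_\infty\leq Ke^{-at}D_*(t)$. The same bound then holds for $P_N(y-\zeta)$. Finally,
\[
(I-P_N)(y-\zeta)(t)=k\int_0^te^{-(t-s)A}(I-P_N)\zeta(s)\,ds
\]
obeys this bound by \eqref{e201}, since $\lambda_{N+1}\geq2a$. This proves \eqref{e213}.
\end{proof}

\section{Stabilization of the nonlinear equation}

For \eqref{e101}, the feedbacks \eqref{e210} and \eqref{e211} are applied to $y-y_e$.

\begin{theorem}\label{t301}
Assume (H), and (a) or (b) of Theorem \ref{t202}. There are $K,r_0>0$ such that, for $\|y_0-y_e\|_\infty\leq r_0$ and every latency of size $h$, the solution of \eqref{e101}, \eqref{e102} is global and
\begin{equation}\label{e301}
\|y(t)-y_e\|_\infty\leq Ke^{-at}\|y_0-y_e\|_\infty,\qquad t\geq0 .
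\end{equation}
The condition on $T+h$ in (a) holds whenever $T+h\leq ca^{-3/2}$. For every period $T>0$ and every $h\leq ca^{-3/2}e^{-C\Theta}$, one of the two feedbacks gives \eqref{e301}.
\end{theorem}

\begin{proof}
Subtract $y_e$. Let $K_1$ be the constant in \eqref{e213}, and choose $r>0$ with $K_1L(r)\leq1/2$. Replace $\mathcal N(x,y)$ by $\mathcal N(x,\max\{-r,\min\{r,y\}\})$. The modified equation has a global solution, bounded on bounded intervals, and its nonlinear term satisfies $\|g\|_\infty\leq L(r)\|y\|_\infty$. By \eqref{e213}, the finite number $X(t)=\sup_{s\leq t}e^{as}\|y(s)\|_\infty$ satisfies
\[
X(t)\leq K_1\|y(0)\|_\infty+X(t)/2 .
\]
If $\|y(0)\|_\infty\leq r_0:=r/(2K_1)$, then $X(t)\leq2K_1\|y(0)\|_\infty\leq r$. The truncation is never active, and \eqref{e301} follows.

The assertion about (a) follows from \eqref{e207}. Now let $h\leq h_0$, and note that $h_0\leq1/(32\gamma)$. If $T\leq1/(16\gamma)$, then (a) applies with $t_i=iT$. Otherwise $h_0\leq T$ and (b) applies. Since $\gamma T\leq C\Theta^2$, \eqref{e207} and \eqref{e212} give $h_0\geq ca^{-3/2}e^{-C\Theta}$.
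\end{proof}

\section{Destabilization by larger latencies}

A latency that depends on $x$ can turn any change of the command into a nonnegative error pulse. We shall show that, when $h$ is too large, the controller could only cancel this pulse by a still larger change of the command.

\subsection{A boundary kernel with many zeros}

\begin{lemma}\label{l401}
There are $\ell>0$ and real functions $\chi_0,\chi_1\in L^\infty(\Omega)$, depending only on $\Omega$ and $q$, such that $\chi_1\geq c$ near $\partial\Omega$ and
\begin{equation}\label{e401}
\langle z,\chi_1\rangle=\cosh(\ell\sqrt\zeta)\,\langle z,\chi_0\rangle
\end{equation}
whenever $\zeta\in\mathbb C$ and $z\in C^\infty(\bar\Omega)$ satisfies $(\Delta+q)z=\zeta z$.
\end{lemma}

\begin{proof}
Extend $q$ to a function in $C_c^\infty(\R^d)$. Let $\sigma$ be the signed distance to $\partial\Omega$, positive in $\Omega$, and choose $\ell$ so that $\sigma$ is smooth on $\{|\sigma|<4\ell\}$. Put $\chi_0=\mathbf 1_{\{\sigma>\ell\}}$ and $\Box=\partial_t^2-\Delta-q$. Let $W\in C(\R;L^2(\R^d))$ solve
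\[
\Box W=0,\qquad W(0)=\chi_0,\qquad\partial_tW(0)=0,
\]
and put $\chi_1=W(\ell)$. By finite speed of propagation, $W(t)$ is supported in $\{\sigma\geq\ell-|t|\}$. The even continuous function $m(t)=\langle z,W(t)\rangle$ therefore solves $m''=\zeta m$ on $(-\ell,\ell)$. This gives \eqref{e401}.

The other properties of $\chi_1$ come from the progressing wave expansion \cite{CL}, which we recall. Let $\theta_\pm=\sigma-\ell\pm t$ and $\varrho_k(\theta)=\mathbf 1_{\{\theta>0\}}\theta^k/k!$. For smooth $b$,
\[
\Box\big(b\,\varrho_k(\theta_\pm)\big)=\varrho_k'(\theta_\pm)\,\mathcal T_\pm b+\varrho_k(\theta_\pm)\,\Box b,\qquad\mathcal T_\pm=\pm2\partial_t-2\nabla\sigma\cdot\nabla-\Delta\sigma .
\]
The set $\{|\theta_\pm|<\ell,\ 0\leq t\leq\ell\}$ is a union of characteristics of $\mathcal T_\pm$. On it we solve $\mathcal T_\pm b_k^\pm=-\Box b_{k-1}^\pm$ for $0\leq k\leq d+2$, where $b_{-1}^\pm=0$. At $t=0$ we prescribe $b_0^\pm=1/2$ and, for $k\geq1$,
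\[
b_k^++b_k^-=0,\qquad b_k^+-b_k^-=-\partial_t(b_{k-1}^++b_{k-1}^-).
\]
Take $\kappa\in C_c^\infty(-\ell,\ell)$ equal to $1$ near $0$, and set $V=\sum_{\pm,k}\kappa(\theta_\pm)\,b_k^\pm\,\varrho_k(\theta_\pm)$. The source term and the Cauchy data of $W-V$ are compactly supported and of class $C^{d+1}$. By energy estimates and Sobolev embedding, $W-V$ is bounded and continuous on $[0,\ell]\times\R^d$. Hence $\chi_1$ is bounded.

Near $\partial\Omega$, the function $\chi_1$ is the sum of $b_0^+(\ell,\cdot)\mathbf 1_{\{\sigma>0\}}$ and a continuous function. The latter vanishes on $\partial\Omega$, because $\chi_1=0$ outside $\bar\Omega$. Finally $b_0^+>0$, since it solves a linear homogeneous equation along characteristics with initial value $1/2$.
\end{proof}

For $\nu=0,1$ define
\[
\mathcal K_\nu(s)=-\partial_n(A+s)^{-1}\chi_\nu .
\]
These are meromorphic functions with values in $C(\partial\Omega)$. Their poles are simple, and the residue at $-\lambda$ is $\sum_{\lambda_j=\lambda}\langle\chi_\nu,\phi_j\rangle\psi_j$.

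\begin{lemma}\label{l402}
Under (H), we have $\mathcal K_1(s)=\cosh(\ell\sqrt{s-a})\,\mathcal K_0(s)$. Moreover, everywhere on $\partial\Omega$,
\begin{align}
|\mathcal K_1(s)|&\leq C(\re s)^{-1/2}&&\text{if }\re s\geq2a,\label{e402}\\
\mathcal K_1(s)&\geq c\,s^{-1/2}&&\text{if $s$ is real and }s\geq2a,\label{e403}\\
|\mathcal K_1(s)|&\leq a^C(1+|\im s|^{-1})&&\text{if }|s|\leq2a^{3/2},\ \im s\neq0.\label{e404}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $-s$ is not an eigenvalue of $A$. If $z$ solves $(\Delta+q)z=(s-a)z$ with smooth boundary value $U$, then Green's formula gives $\langle z,\chi_\nu\rangle=\int_{\partial\Omega}U\mathcal K_\nu(s)$. Since $U$ is arbitrary, the identity follows from \eqref{e401}.

For $\re s\geq2a$ we have $\re s+\lambda_1\geq\re s/4$. By \eqref{e201} with $m=0$,
\[
|\mathcal K_1(s)|\leq C\int_0^\infty(1+t^{-1/2})e^{-t\re s/4}\,dt,
\]
which gives \eqref{e402}.

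Now let $s\geq2a$ be real. By Lemma \ref{l401}, $\chi_1\geq c-C\phi_1$ in $\Omega$. The function $v=(1-e^{-\sqrt s\,\phi_1})/s$ vanishes on $\partial\Omega$ and satisfies
\[
(A+s)v=e^{-\sqrt s\,\phi_1}\big(|\nabla\phi_1|^2-s^{-1/2}\Delta\phi_1\big)+(s-a-q)v\leq C .
\]
The maximum principle gives $(A+s)^{-1}\chi_1\geq cv-C\phi_1/(s+\lambda_1)$. Taking normal derivatives, we get $\mathcal K_1(s)\geq(cs^{-1/2}-Cs^{-1})\psi_1$. This proves \eqref{e403} for $a_0$ large.

Finally, $Z=(A+s)^{-1}\chi_1$ satisfies $\|Z\|_2\leq C/|\im s|$ and $-\Delta Z=\chi_1+(a+q-s)Z$. Apply the $W^{2,p}$ estimate and Sobolev embedding alternately. After a number of steps that depends only on $d$, each costing a factor $Ca^{3/2}$, we reach a bound in $C^1(\bar\Omega)$. This is \eqref{e404}.
\end{proof}

\subsection{The cost of cancelling a positive pulse}

Write $\hat v(s)=\int_0^\infty e^{-st}v(t)\,dt$. By \eqref{e205}, an input $v$ that produces a bounded solution of the linear equation from rest must satisfy $\langle\hat v(-\lambda_j),\psi_j\rangle_0=0$ whenever $\lambda_j<0$. The next theorem allows a small error in these relations.

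\begin{theorem}\label{t401}
Assume (H). There is $c_0\in(0,1)$, depending only on $\Omega$ and $q$, such that for all $\eta,s_1>0$ there is $\varepsilon_0=\varepsilon_0(a,\eta,s_1)>0$ with the following property. Let $M\geq1$, and let $v:(0,\infty)\to L^1(\Gamma_1)$ be measurable with

\smallskip
\noindent(i) $v=v_0$ on $(0,\eta)$, where $v_0\geq0$ and $|v_0|_1=1$;

\noindent(ii) $|v(t)|_1\leq Mt/\eta$ for $t\geq\eta$;

\noindent(iii) $\int_\eta^\infty e^{-s_1t}|v(t)|_1\,dt\leq c_0\int_0^\eta e^{-s_1t}\,dt$;

\noindent(iv) $|\langle\hat v(-\lambda_j),\psi_j\rangle_0|\leq\varepsilon_0$ whenever $\lambda_j<0$.

\smallskip
\noindent Then
\begin{equation}\label{e405}
a\leq2s_1\qquad\text{and}\qquad a^{3/2}\leq Cs_1\big(1+\log M+|\log(s_1\eta)|\big).
\end{equation}
\end{theorem}

\begin{proof}
{\bf Step 1. The first eigenfunction.} After multiplication by $e^{s_1\eta}$, the left side of (iii) is nonincreasing in $s_1$ and the right side is increasing. So (iii) holds with $s_1$ replaced by any larger number. Take $c_0\leq\min\psi_1/(2\max\psi_1)$. If $s_1\leq-\lambda_1$, then
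\[
\langle\hat v(-\lambda_1),\psi_1\rangle_0\geq\tfrac12\min\psi_1\int_0^\eta e^{\lambda_1t}\,dt,
\]
which contradicts (iv) for small $\varepsilon_0$. Thus $s_1>-\lambda_1\geq a/2$. Put $s_0=4s_1\geq2a$. We may assume $s_0\leq a^{3/2}$, since otherwise \eqref{e405} is already proved.

{\bf Step 2. A holomorphic function.} Let $\mathbb D=\{|s-s_0|<s_0\}$. This disc contains every $-\lambda_j>0$. Put
\[
\beta=\int_0^\eta e^{-s_0t}\,dt\geq\frac{\eta}{1+s_0\eta}.
\]
Since $G>0$, the functions $\psi_j$ belonging to any one negative eigenvalue are linearly independent on $\Gamma_1$. Lagrange interpolation therefore provides a polynomial $\Pi(s)$, with coefficients in $L^1(\Gamma_1)$ that depend linearly on the numbers $\langle\hat v(-\lambda_j),\psi_j\rangle_0$, such that $U=(\hat v-\Pi)/\beta$ satisfies
\begin{equation}\label{e406}
\langle U(-\lambda_j),\psi_j\rangle_0=0\qquad\text{whenever }\lambda_j<0 .
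\end{equation}
Choose $\varepsilon_0$ so small that $|\Pi|_1\leq c_0\beta$ on $\mathbb D$. Then $|U(s_0)-v_0|_1\leq2c_0$ by (i) and (iii). By (i) and (ii), $|\hat v(s)|_1\leq\eta+M\eta^{-1}(\re s)^{-2}$. Hence, on $\mathbb D$,
\begin{equation}\label{e407}
|U(s)|_1\leq M_1\Big(\frac{s_0}{\re s}\Big)^2,\qquad M_1=4+(1+s_0\eta)\Big(4+\frac M{(s_0\eta)^2}\Big).
\end{equation}
Consider
\[
\Phi(s)=\langle U(s),\mathcal K_1(s)\rangle_0=\cosh(\ell\sqrt{s-a})\,\langle U(s),\mathcal K_0(s)\rangle_0 .
\]
By \eqref{e406}, the singularities of the last factor in $\mathbb D$ are removable. So $\Phi$ is holomorphic in $\mathbb D$, and it vanishes at the positive numbers of the form $a-(k-\frac12)^2\pi^2/\ell^2$, $k\geq1$. At least $c\sqrt a$ of these lie in $[a/2,a)$. By \eqref{e402} and \eqref{e403}, if $c_0$ is small enough,
\begin{equation}\label{e408}
|\Phi(s_0)|\geq c\,s_0^{-1/2}.
\end{equation}

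{\bf Step 3. Jensen's formula.} We use the circle $s=s_0+\rho e^{\mathrm i\theta}$ with $\rho=s_0-a/4$. A zero $s'\in[a/2,a)$ contributes $\log(\rho/(s_0-s'))\geq a/(4s_0)$ to Jensen's formula. With \eqref{e408}, this gives
\begin{equation}\label{e409}
c\,\frac{a^{3/2}}{s_0}\leq C+\frac1{2\pi}\int_0^{2\pi}\log\big(s_0^{1/2}|\Phi(s_0+\rho e^{\mathrm i\theta})|\big)\,d\theta .
\end{equation}
On the circle, $\re s\geq s_0\cos^2(\theta/2)$. Where $\re s\geq2a$, \eqref{e402} and \eqref{e407} give
\[
s_0^{1/2}|\Phi|\leq CM_1|\cos(\theta/2)|^{-5}.
\]
The remaining values of $\theta$ form a set of measure at most $C\sqrt{a/s_0}$. On this set, \eqref{e404} and \eqref{e407} give
\[
s_0^{1/2}|\Phi|\leq a^CM_1|\cos(\theta/2)|^{-4}|\sin\theta|^{-1}.
\]
The logarithms of the trigonometric factors are integrable. Thus \eqref{e409} yields
\[
c\,\frac{a^{3/2}}{s_0}\leq C+\log M_1+C\sqrt{a/s_0}\,\log a .
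\]
Since $s_0\leq a^{3/2}$, we have $\sqrt{a/s_0}\leq a^{-1/4}\cdot a^{3/2}/s_0$. For $a_0$ large, the last term is absorbed by the left side. As $\log M_1\leq C+\log M+2|\log(s_1\eta)|$, we obtain \eqref{e405}.
\end{proof}

\subsection{The upper bound for all controllers}

\begin{theorem}\label{t402}
Assume (H). There are $c,C>0$, depending only on $\Omega,\Gamma_1,q$, with the following property. If $T>0$ and $h>Ca^{-3/2}e^{-c\Theta}$, then there is $r>0$ such that, for every controller of period $T$ and every $y_0\in L^\infty(\Omega)$ with $y_0\geq y_e$ and $y_0\neq y_e$, some latency of size $h$ gives $\|y(t)-y_e\|_\infty>r$ at some time $t$.
\end{theorem}

\begin{proof}
Subtract $y_e$, and put $\eta=h/2$ and $R=T/\eta$. The number $r$ will be chosen small in terms of the equation, $T$ and $h$ only. Suppose that some controller and some $y_0\geq0$, $y_0\neq0$, give $\|y(t)\|_\infty\leq r$ for all $t$ and all latencies of size $h$. We show that $h\leq Ca^{-3/2}e^{-c\Theta}$.

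{\bf Step 1. A family of latencies.} Write $w_k=w(k\eta,\cdot)$, so that $w_{-1}=0$. A \emph{pattern} is a sequence $E=(E_k)_{k\geq0}$ of Borel subsets of $\Gamma_1$. For $t\in[k\eta,(k+1)\eta)$, set $\delta=t-(k-1)\eta$ on $E_k$ and $\delta=t-k\eta$ elsewhere. This is a latency of size $h$, and on that time interval
\[
u=w_{k-1}\ \text{ on }E_k,\qquad u=w_k\ \text{ on }\Gamma_1\setminus E_k .
\]
The command $w_k$ depends only on $E_0,\dots,E_{k-1}$. It is the boundary value of $y$ when $E_k=\emptyset$, so $|w_k|\leq r$ almost everywhere. Hence
\[
m=\sup_{E,k}|w_k-w_{k-1}|_1<\infty .
\]
If $m=0$, then $u=0$. In that case $y\geq0$ by the maximum principle, and $\frac d{dt}\langle y,\phi_1\rangle\geq(-\lambda_1-L(r))\langle y,\phi_1\rangle$. This contradicts boundedness when $L(r)<-\lambda_1$. So $m>0$.

{\bf Step 2. Two branches.} Take $E$ and $k$ such that $D=w_k-w_{k-1}\neq0$. Define two patterns $E^\pm$ that agree with $E$ before the index $k$, are empty after it, and have $E_k^+=\{D<0\}$ and $E_k^-=\{D>0\}$. On $[k\eta,(k+1)\eta)$ they apply the maximum and the minimum of $w_{k-1},w_k$, respectively. Put
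\[
v(t)=\frac{(u^+-u^-)(k\eta+t)}{|D|_1},\qquad z(t)=\frac{(y^+-y^-)(k\eta+t)}{|D|_1}.
\]
Then $v=|D|/|D|_1$ on $(0,\eta)$, so condition (i) of Theorem \ref{t401} holds. For $t\in[j\eta,(j+1)\eta)$ with $j\geq1$,
\begin{equation}\label{e410}
|D|_1\,v(t)=\sum_{i=1}^j\Big[(w^+_{k+i}-w^+_{k+i-1})-(w^-_{k+i}-w^-_{k+i-1})\Big].
\end{equation}
Hence (ii) holds with any $M\geq2m/|D|_1$.

We next verify (iv). The function $z$ is bounded. It solves \eqref{e203} with initial value $0$, boundary datum $v$, and a source satisfying $|g|\leq L(r)|z|$. Let $N_0$ be the number of negative $\lambda_j$, and put
\[
b=-\lambda_{N_0}/2,\qquad X=\sup_te^{-bt}\|z(t)\|_1<\infty,\qquad V=\sup_te^{-bt}|v(t)|_1\leq KM .
\]
For $j\leq N_0$, \eqref{e205} and the boundedness of $z$ give
\begin{equation}\label{e411}
\langle z(t),\phi_j\rangle=-\int_t^\infty e^{\lambda_j(s-t)}\big(\langle v(s),\psi_j\rangle_0+\langle g(s),\phi_j\rangle\big)\,ds .
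\end{equation}
For the other modes, test \eqref{e204} with $(I-P_{N_0})\varphi$, where $\|\varphi\|_\infty\leq1$. Since $\lambda_{N_0+1}\geq0$, \eqref{e201} gives
\[
\|(I-P_{N_0})z(t)\|_1\leq K\int_0^t\big(1+(t-s)^{-1/2}\big)\big(|v(s)|_1+\|g(s)\|_1\big)\,ds .
\]
Together these yield $X\leq K(V+L(r)X)$, and so $X\leq KM$ for small $r$. Now \eqref{e411} at $t=0$ gives
\[
|\langle\hat v(-\lambda_j),\psi_j\rangle_0|\leq KML(r),\qquad j\leq N_0 .
\]
In the next two steps, $M$ and $s_1$ do not depend on the controller, on $y_0$ or on $r$. We can therefore fix $r$ in advance so that (iv) holds in both steps.

{\bf Step 3. A bound for every period.} Choose $E,k$ with $|D|_1\geq m/2$, and take $M=4$. For $s_1=\nu/\eta$, condition (iii) follows from (ii) as soon as
\[
4(1+\nu^{-1})e^{-\nu}\leq c_0(1-e^{-\nu}).
\]
Fix such a $\nu$, depending only on $c_0$. Theorem \ref{t401} gives
\begin{equation}\label{e412}
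h\leq Ca^{-3/2}.
\end{equation}

{\bf Step 4. Long periods.} Suppose that $R\geq R_0$, where $R_0$ is large and depends only on $c_0$. Call an index $k$ \emph{early} if $k\eta\in[iT,iT+T/2]$ for some $i\geq0$. Let $m_1$ be the supremum of $|w_k-w_{k-1}|_1$ over all patterns and all early $k$. We claim that $E,k$ can be chosen so that (ii) holds with $M=4R^3$ and
\begin{equation}\label{e413}
|v(t)|_1\leq2R^{-2}\qquad\text{for }\eta\leq t<T/2 .
\end{equation}

If $m_1\geq R^{-3}m$, choose a pattern and an early $k$ with $|D|_1\geq m_1/2$. Then $2m/|D|_1\leq4R^3$. The commands in the two branches agree until the first sampling time after $k\eta$, which is at least $k\eta+T/2$. So $v=0$ on $[\eta,T/2)$.

If $m_1<R^{-3}m$, choose any $E,k$ with $|D|_1\geq m/2$. Consider a term of \eqref{e410} with $i\eta<T/2$. If $(k\eta,(k+i)\eta]$ contains no sampling time, this term vanishes. Otherwise $k+i$ is early, and the term has norm at most $2m_1$. There are fewer than $R/2$ such terms, so $|v(t)|_1\leq Rm_1/|D|_1\leq2R^{-2}$ for $\eta\leq t<T/2$. This proves the claim.

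Take $s_1=12(\log R)/T$. By \eqref{e413} and (ii),
\[
\int_\eta^\infty e^{-s_1t}|v(t)|_1\,dt\leq\frac T{R^2}+\frac{4R^3}\eta\int_{T/2}^\infty te^{-s_1t}\,dt\leq\frac\eta R+\frac{4R^3}\eta\cdot\frac{T^2}{R^6}=\frac{5\eta}R .
\]
For $R_0$ large we have $s_1\eta\leq1$, hence $\int_0^\eta e^{-s_1t}dt\geq\eta/2$, and (iii) holds. Theorem \ref{t401} now gives
\[
aT\leq24\log R,\qquad a^{3/2}T\leq C(\log R)^2 .
\]
Thus $\Theta\leq C\log R$. Since $T\leq a^{-3/2}\Theta^2$, it follows that
\[
h=2T/R\leq2a^{-3/2}\Theta^2e^{-\Theta/C}\leq Ca^{-3/2}e^{-c\Theta}.
\]

Finally, if $R<R_0$, then \eqref{e412} gives $T\leq Ca^{-3/2}$, so that $\Theta\leq C$. In this case \eqref{e412} is already the required bound.
\end{proof}

In Theorem \ref{t402}, $y_0$ may be arbitrarily close to $y_e$. Combining it with Theorem \ref{t301}, we obtain the main result.

\begin{theorem}\label{t403}
Let $\Omega\subset\R^d$ be smooth, bounded and connected, let $\Gamma_1\subset\partial\Omega$ be open and nonempty, and let $q\in C^\infty(\bar\Omega)$. There are $a_0,c,C>0$, depending only on $\Omega,\Gamma_1,q$, such that for all $f,y_e$ satisfying (H) and all $T>0$,
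\[
c\,a^{-3/2}e^{-C(a^{3/4}T^{1/2}+aT)}\leq h_*(T)\leq C\,a^{-3/2}e^{-c(a^{3/4}T^{1/2}+aT)} .
\]
\end{theorem}

\begin{remark}\label{r401}
The bound $\gamma\leq Ca^{3/2}$ in Theorem \ref{t201} has the right order in every domain. Indeed, Theorem \ref{t301} applies with $T=h=1/(16\gamma)$, so Theorem \ref{t402} forces $\gamma\geq ca^{3/2}$.
\end{remark}

\begin{remark}\label{r402}
Suppose that $\Gamma_1$ is divided into finitely many cells, each with one scalar actuator and its own latency, so that $w$ and $\delta$ are constant in $x$ on each cell. Theorem \ref{t402} remains true with the same constants, since the proof then needs only patterns made of unions of cells. No number of such actuators improves the upper bound.

Conversely, replace each $\psi_j$ by its cell averages in the definitions of $B$ and $G$. This does not change \eqref{e205} for cellwise constant $u$. For fixed $a$ and $T$, the quantities $G$, $\gamma$ and $S(T)$ converge to the original ones as the diameters of the cells tend to zero. Thus Theorem \ref{t403} also holds for all sufficiently fine arrays, where the required fineness depends on $a$ and $T$.

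Two variants are not settled here. We prove no upper bound when arbitrary commands are allowed but the latency is the same at all boundary points. Nor do we claim that, for $T$ much larger than $a^{-3/2}$, the lower bound is attained by commands held constant over a whole period.
\end{remark}

\end{document}
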